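# When Can Correlated Sampling Improve the Look-Ahead Estimator?

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized look-ahead estimator computes a density by averaging conditional densities along a Markov chain. We ask whether a well-chosen chain can have smaller $L_1$ or Hellinger risk than IID sampling. For ergodic chains with summable $\beta$-mixing coefficients and a given nonatomic stationary distribution, the asymptotic answer is a zero-one law. If the IID risk is of exact order $n^{-1/2}$, some chain removes all but an arbitrarily small fraction of it. If it is of larger order, no such chain removes any positive fraction. Summability cannot be weakened to $\beta_t=O(1/t)$. We also show that the original look-ahead estimator, for an ergodic chain with a positive stationary density, is $\sqrt n$-consistent in Hellinger distance if and only if the transition operator is Hilbert–Schmidt.

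## 1 Introduction

Many densities in economics, operations research and statistics have no closed form but are mixtures of densities that do. They can be computed by simulating the mixing variable and averaging the conditional densities. Gelfand and Smith (1990) used this device with the Gibbs sampler, and Henderson and Glynn (2001) developed it into the look-ahead estimator of the stationary density of a Markov chain.

Braun, Li and Stachurski (2011) separated the two ingredients of the method. In their generalized look-ahead estimator, the chain need have no connection with the conditional density, provided that its stationary law is the mixing distribution. The chain then becomes a matter of choice, and one can ask how much a good choice gains over independent sampling.

For computing expectations, correlation is known to help. Antithetic reversible kernels are asymptotically at least as efficient as IID sampling for every square integrable function (see Salmon and Rosenthal, 2024), and Chen et al. (2012) find the transition matrices that minimize average asymptotic variance on a finite set. For densities, L'Ecuyer, Puchhammer and Ben Abdellah (2022) obtain large gains from quasi-Monte Carlo points when the conditional density is bounded and sufficiently regular. Other work holds the chain fixed and compares look-ahead with plain averaging (McKeague and Wefelmeyer, 2000; Azaïs, Henry and Péchoux, 2026). We know of no earlier lower bound for the generalized estimator that covers every ergodic sampler.

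The question is tied to that of when the error is of order $n^{-1/2}$. The $L_2$ limit theorems of Stachurski and Martin (2008), Braun, Li and Stachurski (2011) and Martin et al. (2026) give sufficient conditions, all of which include geometric ergodicity. Converses are available in more special settings. The central limit theorem in $L_1$ has been characterized for IID summands (Ledoux and Talagrand, 1991, chapter 10) and for the empirical distribution of a countable chain (Levental, 1990). Closest to our work, Goldfeld et al. (2020) treat IID samples and a Gaussian conditional density. They show that expected relative entropy is $O(1/n)$ exactly when a $\chi^2$ information is finite.

Our contributions are as follows.

1. For every ergodic chain and every $\delta>0$, we show that the $L_1$ or Hellinger risk is at least $1-\delta$ times the IID risk, less a remainder that does not depend on the conditional density. The remainder is $O(n^{-1/2})$ when the $\beta$-mixing coefficients are summable.
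2. We deduce a zero-one law. Among chains with summable coefficients and a given nonatomic stationary distribution, the infimum of the asymptotic ratio of Markov risk to (nonzero) IID risk is either zero or one. A single integral decides which.
3. For the original look-ahead estimator, assuming only ergodicity and a positive stationary density, we show that $\sqrt n$-consistency in Hellinger distance is equivalent to the Hilbert–Schmidt property. In particular, it forces geometric ergodicity.

Both sides of the zero-one law occur in the GARCH example of Braun, Li and Stachurski. Within the class of samplers in point 2, its $L_1$ risk can be reduced by any factor, while its Hellinger risk cannot be reduced to first order.

The lower bound rests on nonnegativity. If a chain is cut at regeneration times and run for a Poisson number of cycles, its points nearly form a Poisson cluster process. Clustering makes sums of nonnegative functions more variable in convex order. This last principle comes from the theory of point processes (see Błaszczyszyn and Yogeshwaran, 2009). Our task is to transfer it to a fixed number of steps of a general chain, whose cycles may be dependent, at a cost that is uniform over conditional densities.

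## 2 Definitions

Let $(\mathbb X,\mathcal X)$ be a measurable space and $(\mathbb Y,\mathcal Y,\mu)$ a $\sigma$-finite measure space, with both $\sigma$-algebras countably generated. Throughout, $p\in\{1,2\}$. For densities $f,g$ on $\mathbb Y$, set

$$d_p(f,g):=\left\{\int |f^{1/p}-g^{1/p}|^p\,d\mu\right\}^{1/p}$$

Thus $d_1$ is the $L_1$ distance, $d_2$ is the Hellinger distance, and

$$d_2^2\le d_1\le 2d_2 \tag{1}$$

Unlike the $L_2(\mu)$ distance between the densities themselves, both are unchanged by invertible changes of variable, such as passing from levels to logarithms.

We write $\nu(h):=\int h\,d\nu$ and $\|\nu\|_{TV}:=\sup_{|h|\le1}|\nu(h)|$. A stochastic kernel $P$ on $\mathbb X$ with stationary distribution $\phi$ is *ergodic* if $\|P^t(x,\cdot)-\phi\|_{TV}\to0$ for every $x$. Its mixing coefficients and their partial sums are

$$\beta_t:=\int\|P^t(x,\cdot)-\phi\|_{TV}\,\phi(dx),\qquad B_n:=1+\sum_{t=1}^n\beta_t$$

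For ergodic $P$ we have $2\ge\beta_t\downarrow0$, and hence $B_n/n\to0$.

We call $P$ *summably mixing* if it is ergodic and $\sum_t\beta_t<\infty$. This property is also known as ergodicity of degree two (Nummelin, 1984). Every $V$-uniformly ergodic kernel has it, since its coefficients decay geometrically. Reversibility is never assumed.

## 3 Methodology

Let $\phi$ be a distribution on $\mathbb X$, and let $q(y\,|\,x)$ be jointly measurable and a density in $y$ for each $x$. The target density is

$$\psi(y)=\int q(y\,|\,x)\,\phi(dx) \tag{2}$$

Given an ergodic kernel $P$ with stationary distribution $\phi$, and a chain $(X_t)_{t\ge0}$ with kernel $P$, the generalized look-ahead estimator (GLAE) is

$$\psi_n(y)=\frac1n\sum_{t=1}^n q(y\,|\,X_t) \tag{3}$$

The law $\mathcal LX_0$ of the initial state is arbitrary. Our benchmark $\psi_n^\circ$ is the same average taken over IID draws from $\phi$. The risks to be compared are

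$$r_{n,p}:=\{\mathbf E\,d_p(\psi_n,\psi)^p\}^{1/p},\qquad r^\circ_{n,p}:=\{\mathbf E\,d_p(\psi^\circ_n,\psi)^p\}^{1/p}$$

Let $\Psi(dy):=\psi(y)\mu(dy)$. For $y$ with $0<\psi(y)<\infty$, put $k(x,y):=q(y\,|\,x)/\psi(y)$, so that $k(\cdot,y)$ is nonnegative and has $\phi$-mean one. The comparison is governed by

$$I_p:=\int v^{p/2}\,d\Psi\in[0,\infty],\qquad\text{where}\quad v(y):=\int(k(x,y)-1)^2\,\phi(dx) \tag{4}$$

These quantities depend on $q$ and $\phi$ but not on $P$. The number $I_2$ is the $\chi^2$ information of the joint law $\phi(dx)q(y\,|\,x)\mu(dy)$.

### 3.1 Examples

In the *classical case*, $\mathbb X=\mathbb Y$ and $P(x,dy)=q(y\,|\,x)\mu(dy)$. Then $\Psi=\phi$, and (3) is the estimator of Henderson and Glynn (2001). The operator $P$ acts on $L_2(\phi)$ with integral kernel $k$, so its squared Hilbert–Schmidt norm is $1+I_2$.

Our second example is the GARCH(1,1) model considered by Braun, Li and Stachurski (2011). Returns are $\sqrt{X_t}\,W_t$, where $(W_t)$ is IID standard normal, and

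$$X_{t+1}=a_0+(a_1W_t^2+a_2)X_t,\qquad q(y\,|\,x)=(2\pi x)^{-1/2}e^{-y^2/(2x)} \tag{5}$$

The parameters are positive, with $a_1+a_2<1$. The target $\psi$ is the stationary density of returns. One sampler is the volatility process in (5), which is $V$-uniformly ergodic, but any ergodic chain with the same stationary distribution could replace it.

## 4 Results

We first record the behavior of the benchmark. The lemma is a routine variant of the IID results cited in the introduction.

**Lemma 4.1.** *With limits taken in $[0,\infty]$, we have $\sqrt n\,r^\circ_{n,1}\to\sqrt{2/\pi}\,I_1$ and $\sqrt n\,r^\circ_{n,2}\to\frac12\sqrt{I_2}$.*

The next result limits what any ergodic sampler can gain.

**Theorem 4.1.** *Let $P$ be ergodic and let $\delta\in(0,1)$. There is a finite constant $C$, depending only on $P$, $\mathcal LX_0$ and $\delta$, such that*

$$r_{n,p}\ \ge\ (1-\delta)\,r^\circ_{n,p}-C\sqrt{B_n/n} \tag{6}$$

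*for all $n$, both values of $p$, and every choice of $(\mathbb Y,\mathcal Y,\mu)$ and $q$. For $p=1$, the inequality remains true if both errors are measured from an arbitrary density $\psi'$ in place of $\psi$.*

No moment or smoothness condition is imposed on $q$. If $P$ is summably mixing, the remainder is $O(n^{-1/2})$, and it is negligible whenever the benchmark is slower than this. That gives the first half of the zero-one law.

**Theorem 4.2.** *Fix $q$, $\phi$ and $p$. The following statements hold for every initial distribution.*

1. *If $I_p=\infty$, then every summably mixing $P$ with stationary distribution $\phi$ satisfies*
$$\liminf_{n\to\infty}\ r_{n,p}/r^\circ_{n,p}\ge1$$
2. *If $0<I_p<\infty$ and $\phi$ is nonatomic, then for each $\delta>0$ there is a uniformly ergodic $P$ with stationary distribution $\phi$ such that*
$$\limsup_{n\to\infty}\ r_{n,p}/r^\circ_{n,p}\le\delta$$

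Since IID sampling is itself summably mixing, part 1 says that it is asymptotically optimal in this class, including the constant. Part 2 is an existence statement. Its sampler cycles through strata of $\phi$, and may be hard to implement. The nonatomicity assumption can always be met by adjoining to the state a uniform coordinate that $q$ ignores.

Part 1 can fail without summability (section 5.1). In the classical case, however, slow mixing shows up in the estimator's own error. This allows us to characterize the $\sqrt n$ rate with no assumption on the speed of mixing.

**Theorem 4.3.** *In the classical case, suppose that $P$ is ergodic and $\psi>0$ $\mu$-almost everywhere. The following statements hold for every initial distribution.*

1. *If $P$ is Hilbert–Schmidt on $L_2(\phi)$, then $\beta_t$ decays geometrically, and $\sqrt n\,(\sqrt{\psi_n}-\sqrt\psi)$ has a centered Gaussian limit in distribution in $L_2(\mu)$.*
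2. *If $P$ is not Hilbert–Schmidt, then $\sqrt n\,d_2(\psi_n,\psi)\to\infty$ in probability.*

In particular, if $\sqrt n\,d_2(\psi_n,\psi)$ is bounded in probability along one subsequence, from one initial condition, then the chain mixes geometrically and the central limit theorem holds from every initial condition. The Hilbert–Schmidt property is a familiar sufficient condition for geometric ergodicity (see Roy, Khare and Hobert, 2024). The main content of the theorem is its necessity for the $\sqrt n$ rate. Since relative entropy dominates $d_2^2$, part 2 also rules out an $O_P(1/n)$ rate for relative entropy.

## 5 Discussion

We return to the GARCH model. Let $\kappa>1$ be the unique positive solution of $\mathbf E(a_1W_0^2+a_2)^\kappa=1$.

**Proposition 5.1.** *For the model (5), $0<I_1<\infty$ and $I_2=\infty$. Every summably mixing sampler of $\phi$ satisfies*

$$\liminf_{n\to\infty}\frac n{\log n}\,\mathbf E\,d_2(\psi_n,\psi)^2\ \ge\ \frac{\Gamma(\kappa)}{2^{\kappa+3}\sqrt\pi\,\Gamma(\kappa+1/2)}$$

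*For IID sampling, the limit exists and equals the right-hand side.*

Here $\phi$ is nonatomic, so the best asymptotic risk ratio is zero in $L_1$ and one in Hellinger distance. The difference comes from the tails. Each doubling of the size of returns, up to order $n^{1/(2\kappa)}$, contributes about the same amount to the squared Hellinger risk. The constant is small when $\kappa$ is large, so the result is compatible with good small-sample performance.

Theorem 4.3 can be illustrated with $X_{t+1}=aX_t+\xi_{t+1}$, where $0<|a|<1$ and the shocks are IID. For Gaussian shocks, $I_2=a^2/(1-a^2)$, and part 1 applies. For Student shocks with $\eta>1$ degrees of freedom, the chain meets the conditions of the $L_2$ limit theorem of Braun, Li and Stachurski, but $I_2=\infty$, and part 2 applies.<sup>1</sup>

Because the constant in (6) does not depend on $q$, we may let $q$ vary with $n$. This covers kernel density estimators with a nonnegative kernel and nonrandom bandwidths. Take $\psi'$ to be the density of $\phi$, and $q(\cdot\,|\,x)$ to be the scaled kernel centered at $x$. If $\sqrt n$ times the IID $L_1$ risk diverges, as it does at the usual nonparametric rates, then no summably mixing chain improves on that risk to first order. Nothing need be assumed about joint densities of the chain.

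<sup>1</sup> Let $f$ be the shock density. The moving average representation gives $\phi\{|x|>R\}=O(R^{-\eta})$. With $c$ denoting positive constants, $\psi(y)=\int f(y-ax)\phi(dx)\ge cf(y)$, and so $m_2(y):=\int f(y-ax)^2\phi(dx)\ge c\,\phi\{x:|y-ax|\le1\}\ge cf(y)$. By Cauchy–Schwarz, $1+I_2\ge(\int_R^{2R}\sqrt{m_2})^2/\int_R^{2R}\psi\ge cR$ for all large $R$.

### 5.1 A Slowly Mixing Sampler

Let $\mathbb X=\{(j,i)\in\mathbb N^2:i\le j\}$ and $w_j=j^{-3}/\zeta(3)$. If $i<j$, the chain moves from $(j,i)$ to $(j,i+1)$. From $(j,j)$, it moves to $(l,1)$ with probability $w_l$. Let $\mathbb Y=[0,1)$ with Lebesgue measure, and let $q(\cdot\,|\,j,i)$ be uniform on $[(i-1)/j,\,i/j)$. The sampler repeatedly picks a grid and sweeps through its cells.

**Proposition 5.2.** *This kernel is ergodic with $\beta_t=O(1/t)$. We have $I_1=I_2=\infty$, and $r^\circ_{n,p}\ge c\sqrt{\log n/n}$ for some $c>0$ and all large $n$. If $X_0=(1,1)$, then*

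$$r_{n,1}=O(\log n/n)\qquad\text{and}\qquad r_{n,2}=O(n^{-1/2})$$

Thus the risk ratio tends to zero for both values of $p$, and summability in theorem 4.2 cannot be weakened to $\beta_t=O(1/t)$. The example also shows that the remainder in (6) cannot in general be replaced by $o(\sqrt{B_n/n})$. Finally, outside the classical case, $I_2=\infty$ does not by itself exclude a $\sqrt n$ Hellinger rate.

## 6 Technical Appendix

Below, $C$ denotes a finite constant that may change between occurrences. Define the convex functions

$$\ell_1(z):=|z|,\qquad \ell_2(z):=(\sqrt{1+z}-1)^2=\frac{z^2}{(1+\sqrt{1+z})^2}\qquad(z\ge-1)$$

They satisfy $\ell_p(z)\le|z|^p$. With $Z_n:=\psi_n/\psi-1$,

$$d_p(\psi_n,\psi)^p=\int\ell_p(Z_n)\,d\Psi+\int_{\{\psi=0\}}\psi_n\,d\mu \tag{7}$$

By (2), the last term vanishes almost surely if the sampled states have laws absolutely continuous with respect to $\phi$. We write $Z_n^\circ:=\psi_n^\circ/\psi-1$.

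*Proof of lemma 4.1.* Fix $y$ and let $f=k(\cdot,y)$. If $v(y)<\infty$, the central limit theorem and uniform integrability of $n(Z_n^\circ)^2$ give

$$n^{p/2}\,\mathbf E\,\ell_p(Z^\circ_n(y))\to c_p\,v(y)^{p/2},\qquad c_1=\sqrt{2/\pi},\quad c_2=1/4$$

and the left side is at most $v(y)^{p/2}$. If $v(y)=\infty$, replace $f$ by its conditional expectation under $\phi$ given $\min(f,L)$. By Jensen's inequality this does not increase the left side. The new function is bounded, and its variance diverges with $L$, so the limit is infinite. Now integrate over $y$, using dominated convergence if $I_p<\infty$ and Fatou's lemma otherwise. $\square$

We will use the standard splitting construction for an ergodic kernel (Meyn and Tweedie, 2009, theorem 5.2.2 and section 17.3). There are $m\in\mathbb N$, a distribution $\nu$ and a function $s\colon\mathbb X\to[0,1]$ with $\phi(s)>0$ such that $P^m(x,\cdot)\ge s(x)\nu$. One can adjoin zero-one variables $Y_0,Y_1,\dots$ with the following properties, where $\mathcal H_j:=\sigma(X_0,\dots,X_{jm},Y_0,\dots,Y_{j-1})$. Given $\mathcal H_j$, the chain continues from $X_{jm}$ with kernel $P$, and $Y_j=1$ with probability $s(X_{jm})$. Given $\mathcal H_j$ and $Y_j=1$, the enlarged process restarts at time $(j+1)m$ from the distribution $\nu$. The restart times $R_1<R_2<\cdots$ are almost surely finite under every initial distribution.

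When $\mathcal LX_0=\nu$, put $R_0:=0$ and $\tau_j:=R_j-R_{j-1}$, and call $\xi_j:=(X_t)_{R_{j-1}\le t<R_j}$ the $j$-th cycle. Then:

- **(R1)** The sequence $(\xi_j)$ is stationary, and $(\xi_i)_{i>j}$ is independent of $(\xi_1,\dots,\xi_{j-1},\tau_j)$. In particular, the cycles are one-dependent, and their lengths are IID copies of a variable $\tau$.
- **(R2)** We have $\bar\tau:=\mathbf E\tau=m/\phi(s)$, and $\mathbf E\sum_{0\le t<R_1}h(X_t)=\bar\tau\,\phi(h)$ for measurable $h\ge0$.

Since $\phi=\phi P^m\ge\phi(s)\nu$, we also have

$$\|\nu P^t-\phi\|_{TV}\le\beta_t/\phi(s) \tag{8}$$

Let $\bar\psi_n:=n^{-1}\sum_{t=0}^{n-1}q(\cdot\,|\,X_t)$ for the chain started from $\nu$. Under an arbitrary initial distribution, let $\tilde\psi_n$ be the corresponding average over $R_1\le t<R_1+n$. Then $\tilde\psi_n$ has the law of $\bar\psi_n$ and is independent of $R_1$. By (1),

$$d_p(\psi_n,\tilde\psi_n)^p\le 2R_1/n \tag{9}$$

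### 6.1 Proof of theorem 4.1

We need a moment bound and a convex comparison.

**Lemma 6.1.** *There is a constant $C$, depending only on $P$ and the splitting, such that $\mathbf E[\tau\min(\tau,n)]\le CB_n$ for all $n$.*

*Proof.* Let $\sigma:=\tau/m$ and $\bar\sigma:=\mathbf E\sigma=1/\phi(s)$. The renewal sequence of $\sigma$ is $u_0=1$ and $u_j=\nu P^{(j-1)m}(s)$ for $j\ge1$. By (8), $|u_j-1/\bar\sigma|\le\bar\sigma\beta_{j-1}$. Put $z:=1-1/n$. Monotonicity of $\beta_t$ gives $\sum_{j>n}\beta_jz^j\le n\beta_n\le B_n$, and therefore

$$CB_n\ \ge\ \sum_{j\ge0}\Big(u_j-\frac1{\bar\sigma}\Big)z^j=\frac1{1-\mathbf Ez^\sigma}-\frac n{\bar\sigma}=\frac{\mathbf E\sum_{0\le i<\sigma}(1-z^i)}{\bar\sigma\,(1-\mathbf Ez^\sigma)}$$

Now $1-\mathbf Ez^\sigma\le\bar\sigma/n$ and $1-z^i\ge\min(i,n)/(2n)$. Also $\min(i,n)\ge(i/\sigma)\min(\sigma,n)$ for $i<\sigma$. Hence the right side is at least $\mathbf E[(\sigma-1)\min(\sigma,n)]/(4\bar\sigma^2)$. The claim follows because $\bar\sigma<\infty$ and $B_n\ge1$. $\square$

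The next lemma is a scalar form of the cluster comparison mentioned in the introduction. The argument is a standard one from stochastic ordering.

**Lemma 6.2.** *Let $(U_i)$ and $(V_i)$ be IID sequences of nonnegative integrable variables, let $N$ be an independent Poisson variable with mean $\lambda$, and let $j\in\mathbb N$. Suppose that $\lambda\mathbf Eh(U_1)\ge j\,\mathbf Eh(V_1)$ for every convex Lipschitz $h\colon[0,\infty)\to[0,\infty)$ with $h(0)=0$. Then, for every convex Lipschitz $g\colon\mathbb R\to\mathbb R$,*

$$\mathbf E\,g\Big(\sum_{i\le N}U_i-\lambda\mathbf EU_1\Big)\ \ge\ \mathbf E\,g\Big(\sum_{i\le j}V_i-j\,\mathbf EV_1\Big)$$

*Proof.* By uniform approximation, assume that $g$ is continuously differentiable. Let $(S_t)$ and $(S'_t)$ be independent centered compound Poisson processes, with rates $\lambda$ and $j$ and jump laws $\mathcal LU_1$ and $\mathcal LV_1$, independent of $U_1$ and $V_1$. For each $z$, the function $h_z(u):=g(z+u)-g(z)-ug'(z)$ is of the kind in the hypothesis. With $W:=S_t+S'_{1-t}$, it follows that

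$$\frac d{dt}\mathbf E\,g(S_t+S'_{1-t})=\mathbf E\,[\lambda h_W(U_1)-jh_W(V_1)]\ge0$$

Hence $\mathbf Eg(S_1)\ge\mathbf Eg(S'_1)$.

Next, the sequence $a(l):=\mathbf Eg(V_1+\dots+V_l-j\mathbf EV_1)$ is convex in $l$, because $g(z+u+u')-g(z+u)-g(z+u')+g(z)\ge0$ for $u,u'\ge0$. The number of jumps of $S'$ by time one has mean $j$, so Jensen's inequality gives $\mathbf Eg(S_1')\ge a(j)$. $\square$

We now prove the theorem, first for $\bar\psi_n$. Fix an integer $K\ge9$. Constants may depend on $K$ and $P$, but not on $q$, $\psi'$, $y$ or $n$. Since risks are bounded by two, we may assume that $n\ge K$.

*Step 1: A Poisson number of blocks.* Group the cycles into consecutive blocks of $K$. Let $N$ be independent of the chain and Poisson with mean $\lambda:=(1-1/K)n/(K\bar\tau)$. The first $N$ blocks end at time $T:=R_{KN}$, and $\mathbf ET=n-n/K$.

Write $T-\mathbf ET=T'+T''$, where $T'$ and $T''$ are the centered contributions from cycles with $\tau_j\le n$ and with $\tau_j>n$, respectively. By lemma 6.1,

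$$\mathbf E(T')^2\le\lambda K^2\,\mathbf E[\tau^2;\tau\le n]\le CnB_n,\qquad \mathbf E|T''|\le2\lambda K\,\mathbf E[\tau;\tau>n]\le CB_n \tag{10}$$

Since $(T-n)_+\le K(T')^2/n+|T''|$, it follows that $\mathbf E(T-n)_+\le CB_n$.

*Step 2: Conditioning.* Fix $y$, put $f:=k(\cdot,y)$, and let $Z:=\bar\psi_n(y)/\psi(y)-1$. Let $A_i$ be the sum of $f(X_t)$ over block $i$. Then

$$nZ=\Big(\sum_{i\le N}A_i-\mathbf ET\Big)-(T-\mathbf ET)+\sum_{T\le t<n}(f(X_t)-1)-\sum_{n\le t<T}(f(X_t)-1)$$

Let $\mathcal G_i$ be generated by the $K-2$ inner cycles of block $i$, omitting its first and last cycles. Let $\mathcal G$ be generated by $N$ and the inner cycles of the first $N$ blocks.

A full cycle separates block $i$ from the inner cycles of any other block. By (R1), therefore,

$$\mathbf E[A_i\,|\,\mathcal G]=U_i:=\mathbf E[A_i\,|\,\mathcal G_i]\quad\text{on }\{N\ge i\}$$

and the $U_i$ are IID. By (R2), their mean is $K\bar\tau$. Also by (R1), the chain from time $T$ onwards has initial law $\nu$ and is independent of $\mathcal G$ and $T$ jointly. Consequently,

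$$\mathbf E[Z\,|\,\mathcal G]=M-D+\Delta \tag{11}$$

where

$$M:=\frac1n\Big(\sum_{i\le N}U_i-\lambda\mathbf EU_1\Big),\qquad D:=\frac1n\,\mathbf E[T-\mathbf ET\,|\,\mathcal G]$$

and the remainder satisfies

$$\mathbf E|\Delta|\le e(y):=\frac1n\sum_{t=0}^{n-1}|\nu P^t(f)-1|+\frac1n\,\mathbf E\sum_{n\le t<T}(f(X_t)+1)$$

For every $x$ we have $\int k(x,y)\Psi(dy)\le1$. Integrating over $y$, and using (8) and step 1, gives

$$\int e\,d\Psi\le\frac1n\sum_{t=0}^{n-1}\|\nu P^t-\phi\|_{TV}+\frac2n\,\mathbf E(T-n)_+\le\frac{CB_n}n \tag{12}$$

*Step 3: Breaking up the clusters.* Since $f\ge0$, the variable $U_1$ is at least the sum of $f(X_t)$ over the inner cycles of block one. Any $h$ as in lemma 6.2 is nondecreasing and superadditive, so (R2) yields

$$\mathbf Eh(U_1)\ge(K-2)\,\bar\tau\,\phi(h\circ f)$$

Let $j:=\lceil(1-4/K)n\rceil$. Then $j\le(1-3/K)n\le\lambda(K-2)\bar\tau$, and lemma 6.2 applies with $V_i$ the values of $f$ at IID draws from $\phi$. Moreover, $\mathbf E[Z_j^\circ\,|\,Z_n^\circ]=Z_n^\circ$ by exchangeability, where we suppress the argument $y$. Thus, for every convex Lipschitz $g$,

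$$\mathbf Eg(M)\ \ge\ \mathbf Eg\big(\tfrac jnZ_j^\circ\big)\ \ge\ \mathbf Eg\big(\tfrac jnZ_n^\circ\big) \tag{13}$$

*Step 4: The case $p=1$.* Put $b:=\psi'(y)/\psi(y)-1$. Jensen's inequality, (11) and (13) give

$$\mathbf E|Z-b|\ge\mathbf E\big|\tfrac jnZ_n^\circ-b\big|-\mathbf E|D|-e(y)$$

Since $\mathbf EZ_n^\circ=0$, we have $|b|\le\mathbf E|Z_n^\circ-b|$, and hence $\mathbf E|Z_n^\circ|\le2\mathbf E|Z_n^\circ-b|$. The first term on the right is therefore at least $(1-8/K)\mathbf E|Z_n^\circ-b|$. By (10), $\mathbf E|D|\le C\sqrt{B_n/n}$. Both estimators vanish almost everywhere on $\{\psi=0\}$, so integration and (12) yield

$$\mathbf E\,d_1(\bar\psi_n,\psi')\ge(1-8/K)\,\mathbf E\,d_1(\psi_n^\circ,\psi')-C\sqrt{B_n/n}$$

*Step 5: The case $p=2$.* Let $g$ equal $\ell_2$ on $[-1+1/K,\infty)$, and extend it to the left by its tangent line. Then $g$ is nonnegative, convex and Lipschitz, $g(z)\le Cz^2$ on $\mathbb R$, and

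$$(1-K^{-1/2})^2\,\ell_2\le g\le\ell_2\quad\text{on }[-1,\infty)$$

With $\theta:=1-1/K$, convexity gives

$$g(\theta M)\le\theta g(M-D)+(1-\theta)\,g((K-1)D)$$

By Jensen's inequality and (10),

$$\mathbf Eg((K-1)D)\le C\{\mathbf E(T')^2/n^2+\mathbf E|T''|/n\}\le CB_n/n$$

Combine these bounds with (11), and apply (13) to $z\mapsto g(\theta z)$. Writing $\theta':=\theta j/n\in[1-5/K,1]$, we obtain

$$\mathbf E\ell_2(Z)\ge\mathbf Eg(M-D)-Ce(y)\ge\mathbf Eg(\theta'Z_n^\circ)-CB_n/n-Ce(y)$$

Because $\sqrt{1+\theta'z}\le\sqrt{1+z}+\sqrt{1-\theta'}$ for $z\ge-1$, we have

$$\ell_2(\theta'z)\ge(\theta')^2(1+\sqrt{1-\theta'})^{-2}\,\ell_2(z)$$

Integrating over $y$ and using (12) gives

$$\mathbf E\,d_2(\bar\psi_n,\psi)^2\ge c_K\,(r^\circ_{n,2})^2-CB_n/n$$

where $c_K$ depends only on $K$ and tends to one as $K\to\infty$. Taking square roots gives a bound of the form (6) for $\bar\psi_n$.

*Step 6: The initial distribution.* Take $\psi'=\psi$ if $p=2$. For any $L$, (9), Minkowski's inequality and the independence of $R_1$ and $\tilde\psi_n$ give

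$$\{\mathbf E\,d_p(\psi_n,\psi')^p\}^{1/p}\ge\mathbf P\{R_1\le L\}^{1/p}\,\{\mathbf E\,d_p(\bar\psi_n,\psi')^p\}^{1/p}-(2L/n)^{1/p}$$

Choosing $K$ and $L$ large completes the proof. $\square$

### 6.2 Proof of theorem 4.2

In part 1, $B_n$ is bounded and $\sqrt n\,r^\circ_{n,p}\to\infty$ by lemma 4.1. The claim follows from (6), since $\delta$ is arbitrary.

For part 2, given a finite partition $\mathcal A$ of $\mathbb X$, let $v_{\mathcal A}(y)$ be the squared $L_2(\phi)$ distance from $k(\cdot,y)$ to the functions that are constant on its cells. Along increasing partitions that generate $\mathcal X$, martingale convergence and dominated convergence give $\int v_{\mathcal A}^{p/2}d\Psi\to0$.

We can make this integral small using cells of equal measure. Suppose that $\mathcal A$ has $l$ cells, each of measure at least $a>0$. Cut from each cell as many pieces of measure $1/L$ as possible. The leftover set has measure at most $l/L$, and can itself be divided into pieces of measure $1/L$. Call the resulting partition $\mathcal D$. Cell averages of $k(\cdot,y)$ over $\mathcal A$ are at most $1/a$. Replacing them by zero on the leftover set shows that

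$$\sqrt{v_{\mathcal D}}\le\sqrt{v_{\mathcal A}}+a^{-1}\sqrt{l/L}$$

Thus $\int v_{\mathcal D}^{p/2}d\Psi$ can be made arbitrarily small.

Index the cells $D_i$ of $\mathcal D$ by the integers modulo $L$. For $\epsilon\in(0,1)$, define

$$P(x,\cdot):=(1-\epsilon)\,\phi(\cdot\,|\,D_{i+1})+\epsilon\,\phi\qquad(x\in D_i)$$

This kernel preserves $\phi$ and is uniformly ergodic, since $P(x,\cdot)\ge\epsilon\phi$. Call a draw from the second component a reset, and let $J_t$ be the index of the cell containing $X_t$. Fix $y$, let $f=k(\cdot,y)$, and let $\bar f(i)$ be the mean of $f$ on $D_i$.

Given the indices, the variables $f(X_t)-\bar f(J_t)$, $t\ge1$, are independent and centered. Since $\mathbf P\{J_t=i\}\le1/L+(1-\epsilon)^t$, their sum up to time $n$ has second moment at most $(n+L/\epsilon)v_{\mathcal D}(y)$.

Next, $\bar f\ge0$ and $\sum_i\bar f(i)=L$. Hence the sum of $\bar f(J_t)-1$ over any run between resets lies in $[-L,L]$. Given the reset times, these sums are independent, and those starting at a reset are centered. Their total has second moment at most $L^2(1+\epsilon n)$. The two contributions are orthogonal, so

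$$n^2\,\mathbf EZ_n(y)^2\le(n+L/\epsilon)\,v_{\mathcal D}(y)+L^2(1+\epsilon n)$$

By (7) and $\ell_p(z)\le|z|^p$,

$$\limsup_{n\to\infty}\,n^{p/2}r_{n,p}^p\le\int v_{\mathcal D}^{p/2}\,d\Psi+(L^2\epsilon)^{p/2}$$

Choose $\mathcal D$ and then $\epsilon$ to make the right side small, and compare with the positive limit in lemma 4.1. $\square$

### 6.3 Proof of theorem 4.3

Part 2 follows from the next two lemmas, which together cover all ergodic kernels.

**Lemma 6.3.** *If $\mathbf E\tau^2<\infty$, then $\sqrt n\,d_2(\psi_n,\psi)\to\infty$ in probability for every $q$ with $I_2=\infty$.*

*Proof.* For a square integrable, stationary, one-dependent sequence $F=(F_j)$, write

$$\gamma(F):=\operatorname{Var}F_1+2\operatorname{Cov}(F_1,F_2)=\lim_{j\to\infty}j^{-1}\operatorname{Var}(F_1+\dots+F_j)$$

Let $f$ be bounded, and let $F_j$ be its sum over cycle $j$. By the regenerative central limit theorem (Meyn and Tweedie, 2009, section 17.3), $n^{-1/2}\sum_{t=1}^n(f(X_t)-\phi(f))$ is asymptotically centered normal, with possibly zero variance $\sigma^2(f)=\gamma(F-\phi(f)\tau)/\bar\tau$.

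If $f\ge0$ and $\phi(f)=1$, then (R2) and nonnegativity give

$$\gamma(F)=\mathbf EF_1^2+2\mathbf EF_1F_2-3\bar\tau^2\ge\bar\tau\,\phi(f^2)-3\bar\tau^2$$

Since $\gamma(F)\le2\gamma(F-\tau)+2\operatorname{Var}\tau$, it follows that

$$\sigma^2(f)\ge\tfrac12\phi(f^2)-C \tag{14}$$

with $C$ independent of $f$.

Take a finite partition of $\mathbb Y$, ignoring $\Psi$-null cells. For each cell $A$, the function $f_A(x):=\Psi(A)^{-1}\int_Ak(x,y)\Psi(dy)$ is bounded and nonnegative, with $\phi(f_A)=1$. By (7) and Jensen's inequality,

$$n\,d_2(\psi_n,\psi)^2\ge n\sum_A\Psi(A)\,\ell_2\Big(\frac1n\sum_{t=1}^nf_A(X_t)-1\Big)$$

By the Cramér–Wold device, the right side converges in distribution to $Q:=\frac14\sum_A\Psi(A)G_A^2$, where $(G_A)$ is a centered Gaussian vector with variances $\sigma^2(f_A)$. Write $Q=\sum_i\lambda_iW_i^2$ with $\lambda_i\ge0$ and independent standard normal $W_i$. For $a>0$,

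$$\limsup_{n\to\infty}\mathbf P\{n\,d_2(\psi_n,\psi)^2\le a\}\le\mathbf P\{Q\le a\}\le e\prod_i(1+2\lambda_i/a)^{-1/2}\le e\,(1+2\mathbf EQ/a)^{-1/2}$$

By (14), $\mathbf EQ\ge\frac18\sum_A\Psi(A)\phi(f_A^2)-C$. Along increasing partitions that generate $\mathcal Y$, this sum increases to $\iint k^2\,d\Psi\,d\phi=\infty$, by martingale convergence and monotone convergence. Hence the upper limit is zero. $\square$

The link between scalar central limit theorems and second moments of return times goes back to Cogburn (1972); see also Chen (1999). The next lemma is a version of it for the look-ahead estimator.

**Lemma 6.4.** *In the classical case, if $\mathbf E\tau^2=\infty$, then $\sqrt n\,d_p(\psi_n,\psi)\to\infty$ in probability for both values of $p$.*

*Proof.* By (1) and (9), it suffices to treat $d_1(\bar\psi_n,\psi)$. Let $N_n:=\max\{i:R_i\le n\}$. We first show that

$$n\int s\,(\bar\psi_n-\psi)\,d\mu=m\,(N_n-n/\bar\tau)+O_P(\sqrt n) \tag{15}$$

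Put $H:=\sum_{r=1}^mP^rs$. For all large $t$, we have $P^ts\ge s\,\nu P^{t-m}(s)\ge\frac12\phi(s)s$. Take $J$ large, set $t=Jm-r$, and apply $P^r$. Summing over $r$ gives $H\le CP^{Jm}s$.

Define the nonnegative kernels $\tilde P:=P^m-s\otimes\nu$ and $\Lambda:=\sum_{i\ge0}\tilde P^i$. Since $s=1-\tilde P1$, telescoping gives $\Lambda s\le1$. Hence $\Lambda P^mh\le\Lambda h+\nu(h)$ for $h\ge0$, and by induction $\Lambda P^{Jm}s\le J+1$. The function $w:=\Lambda H$ is therefore bounded, and it satisfies

$$H=w-P^mw+\nu(w)\,s$$

Integrating against $\phi$ shows that $\nu(w)=m$.

Let $j:=\lfloor n/m\rfloor$. In the list

$$\sum_{t=0}^{n-1}Ps(X_t),\qquad\sum_{i=0}^{j-1}H(X_{im}),\qquad m\sum_{i=0}^{j-1}s(X_{im}),\qquad m\sum_{i=0}^{j-1}Y_i$$

consecutive entries differ by a bounded term plus an $(\mathcal H_j)$-martingale with bounded increments. In the classical case the first entry is $n\int s\bar\psi_n\,d\mu$. The last is $mN_n$. Since $\phi(s)=m/\bar\tau$, this proves (15).

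The left side of (15) is at most $n\,d_1(\bar\psi_n,\psi)$ in absolute value. It remains to show that $\mathbf P\{|N_n-n/\bar\tau|\le a\sqrt n\}\to0$ for each $a>0$. Put $i:=\lfloor n/\bar\tau-a\sqrt n\rfloor$ and $i':=\lfloor n/\bar\tau+a\sqrt n\rfloor+1$. The event implies $R_i\le n<R_{i'}$. By the law of large numbers, $R_{i'}-R_i\le3a\bar\tau\sqrt n$ with probability tending to one. It thus suffices to bound $\mathbf P\{n-3a\bar\tau\sqrt n\le R_i\le n\}$.

Fix a large $L$, and condition on the positions and values of those among $\tau_1,\dots,\tau_i$ that exceed $L$. With probability tending to one, at least $i/2$ terms remain. They are conditionally IID, with variance $v_L:=\operatorname{Var}(\tau\,|\,\tau\le L)$. The central limit theorem holds uniformly over intervals, so the upper limit of the probability in question is at most $Ca/\sqrt{v_L}$, with $C$ independent of $L$. Finally, $v_L\to\infty$ because $\mathbf E\tau^2=\infty$. $\square$

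We turn to part 1. Let $\|\cdot\|_0$ be the operator norm on the mean-zero subspace of $L_2(\phi)$. Ergodicity implies that $P^t\to0$ strongly on this subspace, first for bounded functions and then by approximation. Since $P$ is compact, $\|P^t\|_0\to0$. By submultiplicativity, the convergence is geometric. The first claim follows from

$$\beta_t=\iint\big|P^{t-1}(k(\cdot,y)-1)(x)\big|\,\phi(dx)\,\phi(dy)\le\|P^{t-1}\|_0\sqrt{I_2}$$

Suppose next that the chain is stationary. The map $F(x):=k(x,\cdot)-1$ is a centered, square integrable function with values in $L_2(\phi)$. Applying the norm bound to each coordinate shows that $w:=\sum_{t\ge0}P^tF$ converges in mean square. We have

$$nZ_n=\sum_{t=1}^nF(X_t)=\sum_{t=1}^n\{w(X_t)-Pw(X_{t-1})\}+Pw(X_0)-Pw(X_n)$$

The terms in braces are stationary, ergodic, square integrable martingale differences. The scalar martingale central limit theorem gives convergence of the finite-dimensional projections of their normalized sum. By orthogonality, the mean square of its tail in an orthonormal basis equals that of a single difference, and so is small uniformly in $n$. Hence $\sqrt n\,Z_n$ converges in distribution to a centered Gaussian $G$ in $L_2(\phi)$.

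If $h_n\to h$ in $L_2(\phi)$ and $h_n\ge-\sqrt n$, then

$$\sqrt n\,\Big(\sqrt{1+h_n/\sqrt n}-1\Big)=\frac{h_n}{1+\sqrt{1+h_n/\sqrt n}}\to\frac h2\quad\text{in }L_2(\phi)$$

because the factor multiplying $h_n$ is bounded and converges in measure to $1/2$. By the extended continuous mapping theorem, $\sqrt n(\sqrt{\psi_n}-\sqrt\psi)$ converges in distribution to $\frac12\sqrt\psi\,G$ in $L_2(\mu)$.

For a general initial distribution, fix $\epsilon>0$. By ergodicity, we can choose $L$ and couple the chain with a stationary copy so that they agree from time $L$ onwards with probability at least $1-\epsilon$. Let $\psi_n^*$ be the estimator for the stationary copy. On the coupling event, $\psi_n-\psi_n^*=D/n$ for $n\ge L$, where the random function $D\in L_1(\mu)$ does not depend on $n$. Therefore

$$n\,d_2(\psi_n,\psi_n^*)^2\le\int\min\Big\{|D|,\frac{2D^2}{n\psi}\Big\}\,d\mu+\int_{\{\psi_n^*<\psi/2\}}|D|\,d\mu$$

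Since $\psi>0$, the first term tends to zero by dominated convergence. For the second, $\Psi\{\psi_n^*<\psi/2\}\le2d_1(\psi_n^*,\psi)$, which tends to zero almost surely for any ergodic kernel (Braun, Li and Stachurski, 2011, theorem 4.1). The finite measure $|D|\,d\mu$ is absolutely continuous with respect to $\Psi$, so this term also tends to zero. As $\epsilon$ is arbitrary, the limit theorem holds from every initial distribution. $\square$

### 6.4 Proof of proposition 5.1

The multiplier $a_1W_t^2+a_2$ in (5) is positive, has all moments and has a nonarithmetic logarithm, while the intercept is a positive constant. Theorem 4.1 of Goldie (1991) then gives $\phi(x,\infty)\sim cx^{-\kappa}$ for some $c>0$.

Let $m_j(y):=\int q(y\,|\,x)^j\phi(dx)$ and $h(u):=(2\pi u)^{-1/2}e^{-1/(2u)}$, so that $q(y\,|\,x)=|y|^{-1}h(x/y^2)$. Dominated convergence and integration by parts show that, as $|y|\to\infty$,

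$$m_j(y)=|y|^{-j}\int_0^\infty(h^j)'(u)\,\phi(uy^2,\infty)\,du\sim\frac{c\kappa\,\Gamma(\kappa+j/2)}{(2\pi)^{j/2}(j/2)^{\kappa+j/2}}\,|y|^{-2\kappa-j}$$

Both $m_1=\psi$ and $m_2$ are positive and continuous. Hence $I_1\le\int\sqrt{m_2}\,dy<\infty$, while

$$\psi(y)v(y)=\frac{m_2(y)}{m_1(y)}-m_1(y)\sim\frac a{|y|},\qquad a:=\frac{\Gamma(\kappa+1)}{2^{\kappa+1}\sqrt\pi\,\Gamma(\kappa+1/2)}$$

Thus $I_1>0$ and $I_2=\infty$.

Since $q(y\,|\,x)\le C/(1+|y|)$ for $x\ge a_0$, both $|k(x,y)-1|$ and $v(y)$ are bounded by $b(y):=C(1+|y|)^{2\kappa}$. Let $y_n:=n^{1/(2\kappa)}$. For $|y|\le y_n$ we have $b\le Cn$. From $\mathbf E(Z_n^\circ)^4\le3v^2/n^2+vb^2/n^3$ and Cauchy–Schwarz,

$$\mathbf E|Z_n^\circ|^3\le C\,\frac vn\sqrt{b/n}$$

Moreover, $|\ell_2(z)-z^2/4|\le|z|^3$ for $z\ge-1$, and $\int_{|y|\le y_n}\psi v\sqrt{b/n}\,dy=O(1)$. On the remaining set, we use $\mathbf E\ell_2(Z_n^\circ)\le2$ and $\Psi\{|y|>y_n\}=O(1/n)$. Altogether,

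$$n\,(r^\circ_{n,2})^2=\frac14\int_{|y|\le y_n}\psi v\,dy+O(1)\sim\frac a{4\kappa}\log n$$

This is the stated limit for IID sampling. Theorem 4.2 gives the lower bound for the other samplers. $\square$

### 6.5 Proof of proposition 5.2

The mean sweep length is $\bar w=\zeta(2)/\zeta(3)<2$. The chain is irreducible and aperiodic, with stationary distribution $\phi(j,i)=w_j/\bar w$, and hence is ergodic. The target is $\psi\equiv1$.

For every $y$, the function $k(\cdot,y)$ equals $j$ with $\phi$-probability $w_j/\bar w$, and is otherwise zero. Thus $v\equiv\infty$. The second moment truncated at $L$ is asymptotic to a positive multiple of $\log L$. By the classical criterion for attraction to the normal law, $\sqrt{n/\log n}\,Z_n^\circ(y)$ has a nondegenerate normal limit. The lower bound on $r^\circ_{n,1}$ follows by Fatou's lemma, and that on $r^\circ_{n,2}$ by (1).

Let $X_0=(1,1)$, and let $u_t$ be the probability that a sweep ends at time $t$, with $u_0=1$ and $u_t=0$ for $t<0$. For $t\ge1$,

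$$\mathbf P\{X_t=(j,i)\}=u_{t-i}\,w_j \tag{16}$$

Put $\rho_j:=\sum_{l>j}w_l=O(j^{-2})$ and $\rho(z):=\sum_{j\ge1}\rho_jz^j$, so that $\rho(1)=\bar w-1<1$. The renewal equation gives

$$\sum_{t\ge0}(u_t-u_{t-1})z^t=\frac1{1+\rho(z)}=\sum_{l\ge0}(-\rho(z))^l$$

If $l$ indices sum to $t$, one of them is at least $t/l$. The coefficient of $z^t$ in $\rho(z)^l$ is therefore at most $Cl^3\rho(1)^{l-1}t^{-2}$. Hence $u_t-u_{t-1}=O(t^{-2})$, and $u_t-1/\bar w=O(1/t)$. By (16),

$$\|\mathcal LX_t-\phi\|_{TV}=\sum_{i\ge1}\rho_{i-1}\,|u_{t-i}-1/\bar w|=O(1/t)$$

Under $\phi$, the current sweep lasts more than $t/2$ further steps with probability $O(1/t)$. Applying the last bound after that sweep ends shows that $\beta_t=O(1/t)$.

Finally, a completed sweep of length $l$ adds the constant function $l$ to $n\psi_n$. If $X_n=(j,i)$, then $i\le n$ and

$$\psi_n-1=\frac{j\,\mathbb 1_{[0,i/j)}-i}n$$

It follows that $d_1(\psi_n,\psi)\le2i/n$ and $d_2(\psi_n,\psi)^2\le\min\{2i/n,\ ij/n^2\}$. Using (16) and $u_t\le1$,

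$$r_{n,1}\le\frac2n\sum_jw_j\min(j,n)^2=O\Big(\frac{\log n}n\Big),\qquad r_{n,2}^2\le\frac1{n^2}\sum_{j\le n}j^3w_j+2n\sum_{j>n}w_j=O\Big(\frac1n\Big)$$

This completes the proof. $\square$
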